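# A Short Proof of Leoni's Theorem on Learning with Nature's Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leoni's theorem states that, in a game with nature's moves and continuous payoffs, Bayesian optimizers whose beliefs have a grain of truth eventually play exactly like an approximate Nash equilibrium. We prove it in a few lines from the definition of continuity. The proof covers every path, uses no assumption on beliefs, and shows that the actual strategies are themselves the equilibrium. Examples show that the statement becomes false if continuation payoffs are rescaled or if continuity refers to the uniform metric. For those settings we prove a corrected statement, valid for all bounded Borel payoffs.

## 1. Introduction

Suppose that finitely many players interact forever, knowing neither one another's strategies nor the law of nature's moves. Leoni [1, Theorem 4] states that if they optimize against Bayesian beliefs containing a grain of truth, then continuation play eventually has exactly the law of a Nash $\alpha$-equilibrium under the true law of nature. His argument, the only one we know of, has four parts: the merging theorem of Blackwell and Dubins [2], a notion of stochastic subjective equilibrium, estimates in a truncated game, and a construction of off-path strategies.

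We show that all four can be dropped. A continuous payoff is almost constant on the paths that share a long enough initial segment with the realized one. After that segment no deviation gains more than $\alpha$, so the strategies in use already form a Nash $\alpha$-equilibrium.

It follows that the conclusion owes nothing to learning, and one may ask whether a more demanding reading of the theorem would. We examine the natural candidates and show that the theorem is false under each of them. We also prove a replacement in which learning does matter.

That late play is negligible under continuous payoffs is an old idea. It underlies Fudenberg and Levine [3], and Leoni uses it to truncate the game in his Lemma B.2. Our observation is that it proves his whole theorem. Mailath, Postlewaite, and Samuelson [4] study the difference between measuring a gain at the start of the game and at the time of deviation. The learning theorem of Kalai and Lehrer [5, 6] for discounted repeated games uses the second measure, as do its variants in Norman [7] and Kang [8]. Those results do not follow from continuity alone.

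Section 2 sets up the model, Section 3 states the theorem, and Section 4 contains its entire proof. Section 5 gives the counterexamples and the replacement. The Appendices serve only to prove the replacement.

## 2. The Model

The model is that of [1], with nature given the index $0$. Player $i\in\{1,\dots,n\}$ has a finite action set $\Sigma_i$, and nature has a finite or countable set of states $\Sigma_0$. In each period the components of a point of $X=\prod_{j=0}^n\Sigma_j$ are chosen simultaneously and then made public.

### 2.1. Play Paths

Let $\Omega=X^\infty$ be the set of paths. We write $z(t)$ for the first $t$ terms of a path $z$, and $C(h)$ for the set of paths beginning with the finite history $h$. The cylinders $C(h)$ form a base of the product topology and generate its Borel $\sigma$-algebra.

A strategy $p_j$ assigns a distribution on $\Sigma_j$ to each finite history. A *profile* $p=(p_0,\dots,p_n)$ includes a strategy for nature and induces a probability $\mu_p$ on $\Omega$. The profile induced after $h$ is $p_h(h')=p(hh')$. The actual profile is $f$, and $f_0=\nu$ is the true law of nature.

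### 2.2. Beliefs

The belief of player $i$ is a profile $f^i$ with $f^i_i=f_i$. Her belief about nature is $\nu^i=f^i_0$. Bayesian updating after $h$ replaces $f^i$ by $f^i_h$.

### 2.3. Payoffs

Player $i$ has a bounded payoff function $u^i:\Omega\to\mathbb R$, continuous in the product topology. In the game starting after $h$, her payoff and expected payoff are

$$u^i_h(w)=u^i(hw),\qquad U^i_h(p)=\int u^i_h\,d\mu_p. \tag{1}$$

Two conventions of [1] are made explicit here. First, [1] calls the topology on paths the "sup-norm topology" without defining it, and identifies it as the product topology in the proof of Lemma B.2. Second, [1] evaluates continuation play by conditioning the original payoff (Appendix A there) and introduces no rescaling, which gives (1). Section 5.1 treats the alternatives.

### 2.4. Equilibrium Concepts

A profile $p$ is a *Nash $\alpha$-equilibrium after $h$* if $p_0=\nu_h$ and

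$$U^i_h(g_i,p_{-i})-U^i_h(p)\le\alpha$$

for every player $i$ and every strategy $g_i$.

Let $\|P-Q\|=\sup_A|P(A)-Q(A)|$. A profile $p$ *plays $\varepsilon$-like* $q$ if $\|\mu_p-\mu_q\|\le\varepsilon$.

## 3. The Main Result

Leoni assumes, for each player $i$, that

- (i) $f_i$ is a best response to $f^i_{-i}$;
- (ii) $\mu_f\ll\mu_{f^i}$;
- (iii) she updates by Bayes' rule;
- (iv) her belief about nature is uncorrelated with the other players' actions.

His conclusion is that, for every $\alpha>0$, for $\mu_f$-almost every $z$, and for all large $t$, some Nash $\alpha$-equilibrium after $z(t)$ plays $0$-like $f_{z(t)}$. (His statement leaves out the reference to $z(t)$, and his proof supplies it.) The following theorem contains this assertion.

**Theorem 1.** *For every $\alpha>0$ and every path $z$ there is a time $T$ such that, for every $t\ge T$ and whatever the actual profile $f$, the profile $\bar f=f_{z(t)}$ satisfies:*

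1. *$\bar f$ is a Nash $\alpha$-equilibrium after $z(t)$;*
2. *$\bar f$ plays $0$-like $f_{z(t)}$.*

Assumptions (i)–(iv) are not needed. The set of states may be infinite, and nature may react to past actions in any way.

## 4. Proof of the Main Result

*Proof of Theorem 1.* The finitely many functions $u^i$ are continuous at $z$. Hence there is a $T$ such that

$$|u^i(w)-u^i(z)|\le\alpha/2\qquad\text{for all } w\in C(z(T)) \text{ and all } i.$$

Let $t\ge T$. Since $C(z(t))\subseteq C(z(T))$, formula (1) gives $|U^i_{z(t)}(p)-u^i(z)|\le\alpha/2$ for every profile $p$. Any two profiles therefore give player $i$ payoffs within $\alpha$ of each other. In particular, no deviation from $f_{z(t)}$ gains more than $\alpha$. This profile has nature's true strategy $\nu_{z(t)}$, and it plays $0$-like itself. $\square$

## 5. Concluding Remarks

### 5.1. Other Readings of the Statement

One might try to read Leoni's theorem more strongly in three ways:

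- (a) discounted payoffs are rescaled after each history, as in [5];
- (b) the equilibrium is one of the whole game and plays $0$-like $f$;
- (c) continuity refers to a uniform metric $\sup_t d(w^t,z^t)$, where $d$ is a metric on $X$.

One example refutes all three.

**Example 2.** There is a single state of nature. In period $t\ge1$, players 1 and 2 choose $x_t$ and $y_t$ in $\{0,1\}$. Player 1 chooses $x_t=1$ with probability $2^{-t}$, whatever the history. Player 2 chooses $y_1$ by a fair coin, and chooses $y_{t+1}=1$ with probability $\frac12+\frac14x_t$.

Player 2 has a constant payoff and correct beliefs. Player 1 believes that the $y_t$ are independent fair coins whatever she does. Her payoff will depend on $y$ alone, so all her strategies are subjectively optimal. Thus (i), (iii), and (iv) hold.

The sequence $x$ has the same law under $\mu_f$ and $\mu_{f^1}$, and almost surely it has finitely many ones. Given such an $x$, the two laws of $y$ are product measures that differ in finitely many factors, each of full support. So $\mu_f$ and $\mu_{f^1}$ have the same null sets, and (ii) holds.

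Fix a history $h$ of length $t$. Every finite history has positive probability under $f_h$, so the only profile that plays $0$-like $f_h$ is $f_h$ itself. Let player 1 deviate from it by always choosing $1$. For each $s>t$, this raises the probability that $y_{s+1}=1$ by $(1-2^{-s})/4\ge1/8$.

Take first $u^1=\sum_s2^{-s}y_s$. The rescaled continuation payoff is $\sum_{k\ge1}2^{-k}y_{t+k}$, and the deviation gains at least $1/16$ after every history. This refutes (a), and the case $t=0$ refutes (b).

Take next $u^1=\limsup_m\frac1m\sum_{s\le m}y_s$. This bounded Borel function is continuous in the uniform metric, whose topology is discrete because $X$ is finite. After every history the deviation raises the payoff from $1/2$ to $3/4$. This refutes (c).

The argument of [1] cannot reach these readings because the accuracy required in its Lemma B.2 depends on the least positive probability of a player's own action sequences. That probability changes with the history, and here it tends to zero.

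### 5.2. Nature off the Path

With rescaled payoffs, it is not enough to weaken "$0$-like" to "$\alpha$-like". The obstacle is the untried arm familiar from bandit problems; compare [9].

**Example 3.** A single player chooses $x_t\in\{0,1\}$. The states are $s_1=0$ and $s_{t+1}=x_t$, and the payoff is $\sum_t2^{-t}s_t$. The player believes that the state is always $0$, and she always chooses $0$. Then $\mu_f=\mu_{f^1}$, and (i)–(iv) hold.

After any realized history $h$, a profile that plays $\alpha$-like $f_h$ gives a rescaled payoff of at most $\alpha$. Under the true law of nature, always choosing $1$ gives $1/2$. So for $\alpha<1/4$, no Nash $\alpha$-equilibrium of the rescaled game plays $\alpha$-like $f_h$.

### 5.3. A Statement That Survives Rescaling

The examples force two concessions. Play can only be close to equilibrium play. The equilibrium must also be allowed a common model of nature that differs from the true one. These two concessions suffice, even without continuity.

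Let $\omega_i(h)=\sup u^i_h-\inf u^i_h$ be the amount still at stake for player $i$ after $h$.

**Proposition 4.** *Let the $u^i$ be bounded Borel functions, and assume (i) and (ii). For every $\alpha>0$, for $\mu_f$-almost every $z$, and for all large $t$, there is a profile $\bar f$ such that, with $h=z(t)$:*

1. *$U^i_h(g_i,\bar f_{-i})-U^i_h(\bar f)\le\alpha\,\omega_i(h)$ for every player $i$ and every $g_i$;*
2. *$\bar f$ plays $\alpha$-like $f_h$.*

*One can take $\bar f_0=\nu_h$ if every $\nu^i$ equals $\nu$, or if $\nu$ and all the $\nu^i$ depend on past states only.*

The conclusion is unchanged by any rescaling of continuation payoffs. For discounted repeated games it is the learning theorem of [5], with closeness of play measured in total variation.

## Appendices

### A. A Common Model for All Players

The lemma below merges the $n$ beliefs into one profile. Answering a deviation by playing as the deviator expects is the device of [6], also used in [1]. Alon et al. [10] showed by a minimax argument that a deviator can be identified statistically with a square-root error bound, and Yin [11] uses such a rule to build equilibria for Borel payoffs. We use an explicit test instead. It rests on splitting a martingale according to who moves, as described in Muchnik [12, Section 2]. The bound (A.3) is an instance of Ville's inequality.

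**Lemma A.1.** *Let $0<\delta<1$. Let $f,f^1,\dots,f^n$ be profiles with $f^i_i=f_i$ and $\|\mu_f-\mu_{f^i}\|\le\delta^2$ for every player $i$. There is a profile $\bar f$, agreeing at each history with one of $f,f^1,\dots,f^n$, such that for every player $i$ and every $g_i$,*

$$\|\mu_{\bar f}-\mu_f\|\le n\delta,\qquad \|\mu_{g_i,\bar f_{-i}}-\mu_{g_i,f^i_{-i}}\|\le n\delta. \tag{A.1}$$

*Proof.* Let $[p_j](h)$ be the product of the probabilities that $p_j$ gives to the moves of $j$ along $h$. Put $[p_{-i}]=\prod_{j\ne i}[p_j]$, with nature included, so that $\mu_p(C(h))=[p_i](h)\,[p_{-i}](h)$.

*The test.* The positive part of $\mu_f-\mu_{f^i}$ has mass at most $\delta^2$. Hence $\mu_f\le\mu_{f^i}+\delta^2R_i$ for some probability $R_i$ on $\Omega$.

Generate $R_i$ period by period, drawing first $x_{-i}$ from its conditional law $\beta_i(\cdot\mid h)$ and then $x_i$ from its conditional law $\gamma_i(\cdot\mid h,x_{-i})$. These laws are chosen arbitrarily when the conditioning event is null. Let $b_i(h)$ and $c_i(h)$ be the products along $h$ of the $\beta_i$ factors and the $\gamma_i$ factors.

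Apply the inequality between measures to the event that $h$ occurs and is followed by $x_{-i}$. This gives

$$[f_i](h)\,[f_{-i}](hx)\le[f_i](h)\,[f^i_{-i}](hx)+\delta^2c_i(h)\,b_i(hx).$$

Call player $i$ *suspect* at $h$ if $[f_i](h)\le\delta c_i(h)$. If she is not suspect at $h$, division by $[f_i](h)$ gives

$$[f_{-i}](hx)\le[f^i_{-i}](hx)+\delta\, b_i(hx)\qquad\text{for all }x\in X. \tag{A.2}$$

A player who follows her strategy is rarely suspect. Indeed, let $p_k=f_k$. Summing over the histories $h$ at which $k$ is suspect for the first time,

$$\mu_p(k\text{ is ever suspect})\le\delta\sum_h c_k(h)\,[p_{-k}](h)\le\delta. \tag{A.3}$$

The last inequality holds because the summands are the probabilities of disjoint cylinders for the process that draws $x_{-k}$ from $p_{-k}$ and then $x_k$ from $\gamma_k$.

*The profile.* Let $\bar f$ follow $f$ until the first history at which some player is suspect. From that history on, let it follow $f^k$, where $k$ is the lowest-numbered player suspect there. Let $E_k$ be the set of paths on which this switch to $f^k$ occurs.

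The plays of $f$ and $\bar f$ can be coupled to coincide until the switch. By (A.3), the switch has probability at most $n\delta$. This proves the first bound in (A.1).

*Deviations.* Fix $i$ and $g_i$, and put

$$P=\mu_{g_i,\bar f_{-i}},\qquad Q=\mu_{g_i,f^i_{-i}},\qquad E=\bigcup_{k\ne i}E_k.$$

The same coupling and (A.3) give $P(E)=\mu_{g_i,f_{-i}}(E)\le(n-1)\delta$.

Let $M$ be the law of play when $x_i$ is drawn from $g_i$ and, independently, $x_{-i}$ is drawn from $\beta_i$ before the switch and from $f^i_{-i}$ from the switch on. We claim that whenever $C(h)\not\subseteq E$,

$$P(C(h))\le Q(C(h))+\delta M(C(h)). \tag{A.4}$$

This is trivial for the empty history. If $h$ is nonempty and nobody is suspect at any proper prefix of $h$, it is (A.2) for the last step of $h$, multiplied by $[g_i](h)$. Otherwise the switch occurs at a proper prefix $h'$, and it is to $f^i$ because $C(h)\not\subseteq E$. Then (A.4) holds at $h'$ by the previous cases, and passing from $h'$ to $h$ multiplies its three terms by the same factor. This proves the claim.

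Thus $P(A\setminus E)\le Q(A)+\delta M(A)$ for every cylinder $A$. The inequality extends to open sets, which are countable disjoint unions of cylinders, and then to Borel sets by outer regularity. Hence $P(A)-Q(A)\le n\delta$ for every Borel set $A$. Taking complements gives the second bound in (A.1). $\square$

### B. Proof of Proposition 4

*Merging.* We first recall the standard martingale proof of the theorem of [2]. It uses Lévy's theorem: along a filtration generating the $\sigma$-algebra, the conditional expectations of an integrable function converge to it almost surely.

Let $\varphi=d\mu_f/d\mu_{f^i}$. Let $\mathbb E_t$ denote conditional expectation under $\mu_{f^i}$ given the first $t$ periods, and put $\varphi_t=\mathbb E_t\varphi$. For $\mu_f$-almost every $z$ we have $\varphi(z)>0$ and, for every rational $r$,

$$\bigl\|\mu_{f_{z(t)}}-\mu_{f^i_{z(t)}}\bigr\|=\frac{\mathbb E_t|\varphi-\varphi_t|}{2\varphi_t}\le\frac{\mathbb E_t|\varphi-r|}{\varphi_t}\longrightarrow\frac{|\varphi(z)-r|}{\varphi(z)}.$$

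Letting $r$ approach $\varphi(z)$ shows that the left side tends to zero.

*Continuation optimality.* Choose $\delta\in(0,1)$ with $3n\delta\le\alpha$. For almost every $z$ and all large $t$, the history $h=z(t)$ has positive probability under $\mu_f$, hence under every $\mu_{f^i}$, and

$$\|\mu_{f_h}-\mu_{f^i_h}\|\le\delta^2/2\qquad\text{for all }i. \tag{B.1}$$

The strategy $(f_i)_h$ is a best response to $(f^i_{-i})_h$ after $h$. Otherwise, changing $f_i$ only from $h$ on would contradict (i). We now drop the subscript $h$.

*The law of nature.* If $\nu$ and all the $\nu^i$ depend on past states only, let $q^i$ be $f^i$ with $\nu^i$ replaced by $\nu$. Otherwise let $q^i=f^i$. In both cases,

$$\|\mu_{g_i,q^i_{-i}}-\mu_{g_i,f^i_{-i}}\|\le\delta^2/2\qquad\text{for all }g_i. \tag{B.2}$$

To see this in the first case, generate play by drawing the whole sequence of states first and the actions afterwards. The second step is the same for both profiles. Their distance is therefore at most the distance between the two laws of the state sequence. Those laws are marginals of the measures in (B.1).

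*The equilibrium.* By (B.1) and (B.2), $\|\mu_f-\mu_{q^i}\|\le\delta^2$. Apply Lemma A.1 to $f,q^1,\dots,q^n$. The resulting $\bar f$ plays $\alpha$-like $f$. In the two special cases of the proposition every $q^i_0$ equals $\nu$, so $\bar f_0=\nu$.

Put $\eta=n\delta+\delta^2/2$. By (A.1), (B.1), and (B.2), the profile $(g_i,\bar f_{-i})$ plays $\eta$-like $(g_i,f^i_{-i})$, and $f^i$ plays $\eta$-like $\bar f$. Since $|U^i(p)-U^i(q)|\le\omega_i\|\mu_p-\mu_q\|$ for all profiles $p$ and $q$,

$$U^i(g_i,\bar f_{-i})\le U^i(g_i,f^i_{-i})+\eta\,\omega_i\le U^i(f^i)+\eta\,\omega_i\le U^i(\bar f)+2\eta\,\omega_i.$$

Finally, $2\eta\le3n\delta\le\alpha$. $\square$

## References

[1] P. L. Leoni, "Learning in general games with nature's moves," *Journal of Applied Mathematics*, vol. 2014, Article ID 453168, 2014.

[2] D. Blackwell and L. Dubins, "Merging of opinions with increasing information," *Annals of Mathematical Statistics*, vol. 33, pp. 882–886, 1962.

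[3] D. Fudenberg and D. K. Levine, "Subgame-perfect equilibria of finite- and infinite-horizon games," *Journal of Economic Theory*, vol. 31, pp. 251–268, 1983.

[4] G. J. Mailath, A. Postlewaite, and L. Samuelson, "Contemporaneous perfect epsilon-equilibria," *Games and Economic Behavior*, vol. 53, pp. 126–140, 2005.

[5] E. Kalai and E. Lehrer, "Rational learning leads to Nash equilibrium," *Econometrica*, vol. 61, pp. 1019–1045, 1993.

[6] E. Kalai and E. Lehrer, "Subjective equilibrium in repeated games," *Econometrica*, vol. 61, pp. 1231–1240, 1993.

[7] T. W. L. Norman, "The possibility of Bayesian learning in repeated games," *Games and Economic Behavior*, vol. 136, 2022.

[8] E. H. Kang, "Reasonably reasoning AI agents can avoid game-theoretic failures in zero-shot, provably," arXiv:2603.18563, 2026.

[9] E. Kalai and E. Lehrer, "Subjective games and equilibria," *Games and Economic Behavior*, vol. 8, pp. 123–163, 1995.

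[10] N. Alon, B. Gunby, X. He, E. Shmaya, and E. Solan, "Identifying the deviator," arXiv:2203.03744, 2022.

[11] Z. Yin, "Approximate equilibria in multiplayer Blackwell games," arXiv:2612.40161, 2026.

[12] A. Muchnik, "Algorithmic randomness and splitting of supermartingales," arXiv:0807.3156, 2008.
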